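\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\KP}{\mathbf{CTL^*KP}}
\newcommand{\KPF}{\mathbf{CTL^*KP}_{\mathrm{fix}}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\prior}{\mathtt{Prior}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opX}{\mathsf{X}}
\newcommand{\opU}{\mathbin{\mathsf{U}}}
\newcommand{\opK}{\mathsf{K}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opC}{\mathsf{C}}
\newcommand{\opE}{\mathsf{E}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\gfp}{\mathsf{gfp}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Common Belief with Perfect Recall in Noisy Mixing Markov Chains:\\ Bounded Depth and Decidability up to Tolerance}
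\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model checking for agents with synchronous perfect recall is known to be undecidable for two separate reasons: unbounded temporal operators can be combined neither with subjective probability nor with common knowledge. We prove positive results that cover both subjective probability and common \emph{belief}. They apply to finite Markov chains whose hidden part is irreducible and aperiodic (\emph{mixing}), and in which every combination of observations has positive probability in every hidden state (\emph{noisy}). First, for each such chain and each linear-time temporal property, mutual $(q+\delta)$-belief to a depth polynomial in $1/\delta$ implies common $q$-belief, on every run and at every time. Second, on such chains the logic $\KP$ of van der Meyden and Patra, extended with common belief and with alternating fixed points of the belief operators, can be model checked up to any positive tolerance in its thresholds. It can therefore be checked exactly for all thresholds outside a closed set of measure zero. Fixed points and temporal operators may be nested freely, but recursion passes through belief operators only. The proofs rest on a hypercontractive inequality between the observation histories of two agents. None of noise, mixing and tolerance can be omitted from the decidability theorem.
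\end{abstract}

\section{Introduction}

An agent that watches a random process through an imperfect sensor holds, at each moment, a probability distribution over what is happening. \emph{Model checking} for logics of time, knowledge and probability asks whether these distributions develop according to a specification, given a finite description of the process and the sensors. A central case is \emph{synchronous perfect recall}, where agents condition on all that they have seen. This describes the best use that can be made of the observations.

Implementations of this semantics handle temporal operators that look a bounded distance ahead \cite{HLM11}. Van der Meyden and Patra \cite{MP} asked how much further one can go. They defined a logic $\KP$ of branching time, knowledge and subjective probability, and showed that with perfect recall even the formula $\mathsf{EF}(\prob_i(p)>c)$ has an undecidable model checking problem. Their point of comparison was a theorem of Beauquier, Rabinovich and Slissenko \cite{BRS06}, by which a logic of time and \emph{objective} probability is decidable for all thresholds outside a set of arbitrarily small measure.

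With several agents there is a second obstacle. Coordinated action depends on common knowledge \cite{HM90}, and model checking common knowledge together with ``until'' is undecidable under perfect recall, with no probabilities involved \cite{MS99}. When observations are unreliable, the relevant notion is \emph{common $q$-belief} \cite{MonS89,FH94,HT93}: everybody gives a fact probability at least $q$, everybody gives probability at least $q$ to the fact holding and being so believed, and so on without end. In general no finite part of this hierarchy approximates the whole. In Rubinstein's electronic mail game \cite{Rub89}, mutual knowledge can reach any finite depth while common belief with high probability still fails.

Our contribution is to overcome both obstacles for one natural class of models. We assume that the hidden state follows an irreducible aperiodic chain (\emph{mixing}), and that every combination of observations has positive probability in every hidden state (\emph{noisy}). The noise can be arbitrarily slight, and the agents' information need not be ordered in any way. For these models we prove two results.

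\begin{itemize}
\item \emph{Common belief has bounded depth, up to tolerance} (Theorem~\ref{thm:collapse}). For each model and each $\delta>0$ there is a $k$, polynomial in $1/\delta$, such that mutual $(q+\delta)$-belief of depth $k$ in a linear-time property implies common $q$-belief in it. The same $k$ serves at all times and on all runs, however improbable. The common belief is witnessed by an event that the agents can recognize with finite memory.

\item \emph{Model checking is decidable, up to tolerance} (Theorem~\ref{thm:main}). This holds for all of $\KP$ extended with common belief, and more generally with alternating least and greatest fixed points whose recursion passes through belief operators only. As a consequence, exact model checking is decidable outside a closed null set of thresholds.
\end{itemize}

A single agent in such a model forgets the distant past at an exponential rate. This classical fact handles any fixed depth of belief, but it does not handle common belief, since each further level reaches further into the past. What must be controlled is the spread of doubt from one agent to the next. We show that two agents cannot be confident about each other's rare observations. Once the set of histories carrying a new doubt is rare enough, its probability falls \emph{doubly} exponentially with the number of steps from agent to agent. The number of observations on which the set depends grows only polynomially. A nonempty set depending on so few observations cannot be so improbable, so the set becomes empty.

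Section~\ref{sec:lang} defines the models and the logic. Section~\ref{sec:relating} develops the argument just outlined. Section~\ref{sec:results} proves the two theorems, and shows that undecidability returns if noise, mixing or tolerance is omitted. Section~\ref{sec:concl} lists some open questions. We discuss earlier work next to the results it bears on.

\section{Probabilistic Common Knowledge}\label{sec:lang}

The semantic framework is that of \cite{MP}, specialized to perfect recall. We add fixed points to the language and a tolerance to the decision problem.

\subsection{Noisy Mixing Markov Chains}

A \emph{partially observed discrete-time Markov chain} (PO-DTMC) for agents $1,\dots,n$ is a tuple
\[ M=(S,PI,PT,O_1,\dots,O_n,\pi). \]
Here $S$ is a finite set of states, $PI$ an initial distribution, $PT$ a stochastic matrix, $O_i:S\to\mathcal O_i$ the observation function of agent $i$, and $\pi$ assigns atomic propositions to states. All probabilities are rational.

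A \emph{run} is a sequence $r\in S^\omega$ whose first state and transitions all have nonzero probability. We write $\mu$ for the usual measure on runs. A \emph{point} is a pair $(r,t)$ with $t\in\mathbb N$. Its \emph{history} is the word $r(0)\cdots r(t)$, and agent $i$'s \emph{view} there is the word $O_i(r(0))\cdots O_i(r(t))$.

An \emph{event} is a set $U$ of points whose sections $U_t=\{r:(r,t)\in U\}$ are measurable. It is an \emph{$i$-event} if membership depends only on $i$'s view. The value of $\prob_i(U)$ at $(r,t)$ is the $\mu$-probability of $U_t$ conditional on $i$'s view at $(r,t)$. We put $\opB_i^qU=\{\prob_i(U)\ge q\}$, which is an $i$-event.

We call $M$ \emph{noisy} if $S=Q\times\mathcal O_1\times\dots\times\mathcal O_n$, each $O_i$ is the projection to $\mathcal O_i$, and
\[
PI(x,y)=\iota(x)\Lambda(x,y),\qquad PT\big((x,y),(x',y')\big)=T(x,x')\Lambda(x',y').
\]
Here $(Q,\iota,T)$ is a Markov chain of \emph{hidden states}, and each $\Lambda(x,\cdot)$ is a strictly positive distribution on $\mathcal O_1\times\dots\times\mathcal O_n$. The observations of different agents may be correlated given $x$. We call a noisy $M$ \emph{mixing} if some power $T^\ell$ has all entries positive. The distribution $\iota$ is arbitrary.

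\subsection{Temporal Epistemic Logic with Belief Fixed Points}

The formulas of $\KPF$ are given by
\[
\begin{array}{l}
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\opA\phi\mid\opX\phi\mid\phi\opU\phi\mid\opK_i\phi\mid f(P,\dots,P)-g(P,\dots,P)\rhd c\mid\mathcal E.Z_l\\[4pt]
P::=\prob_i(\phi)\mid\prior_i(\phi).
\end{array}
\]
Here $f,g$ are polynomials with nonnegative rational coefficients, $\rhd$ is $\ge$ or $>$, and $c$ is a rational \emph{threshold}. Every polynomial comparison is a Boolean combination of comparisons of this form, so without the last construct this is the logic $\KP$ of \cite{MP}. In the last construct, $\mathcal E$ is an ordered \emph{system of equations}
\begin{equation}\label{eq:system}
\sigma_l\ Z_l=\big[\prob_{i_l}(\beta_l)\rhd_l c_l\big]\qquad(l=1,\dots,m),
\end{equation}
where $\sigma_l\in\{\lfp,\gfp\}$, and $\beta_l$ is built with $\wedge$ and $\vee$ from the variables $Z_1,\dots,Z_m$ and from formulas of $\KPF$. Formulas have no free variables. We say that agent $i_l$ \emph{owns} $Z_l$. This is a guarded $\mu$-calculus of belief, in vectorial form.

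Each formula denotes an event $\sem\phi$. The proposition $p$ holds at $(r,t)$ if $p\in\pi(r(t))$. The operators $\opX$ and $\opU$ are ``next'' and ``until'' along $r$, and $\mathsf F$, $\mathsf G$ and the path quantifier $\mathsf E$ are the usual abbreviations. The formula $\opA\phi$ holds if $\phi$ holds at all points with the same history, and $\opK_i\phi$ holds if $\phi$ holds at all points where $i$ has the same view. The term $\prob_i(\phi)$ denotes $\prob_i(\sem\phi)$, and $\prior_i(\phi)$ at $(r,t)$ is the value of $\prob_i(\phi)$ at $(r,0)$.

In (\ref{eq:system}), the variable $Z_l$ ranges over $i_l$-events, and the right-hand side is a monotone function $\Phi_l$ of the tuple of variables. The \emph{solution} is defined by recursion on $m$. For a value $z$ of $Z_1$, let $s(z)$ be the tuple consisting of $z$ and the solution of equations $2,\dots,m$ with $Z_1=z$. The solution of $\mathcal E$ is $s(z^*)$, where $z^*$ is the least or greatest fixed point of $z\mapsto\Phi_1(s(z))$, according to $\sigma_1$. The formula $\mathcal E.Z_l$ denotes its $l$th component. A view determines the time, so $\mathcal E$ splits into a separate system, over finite lattices, for each time $t$.

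For a nonempty group $G$, \emph{mutual $q$-belief of depth $k$} and \emph{common $q$-belief} are defined, following \cite{FH94}, by
\[
\opE_G^{q,0}U=\text{all points},\qquad
\opE_G^{q,k+1}U=\bigcap_{i\in G}\opB_i^q\big(U\cap\opE_G^{q,k}U\big),\qquad
\opC_G^qU=\bigcap_k\opE_G^{q,k}U .
\]
These events decrease with $k$, and $\opC^q_GU$ is the largest event $Z$ with $Z\subseteq\bigcap_{i\in G}\opB_i^q(U\cap Z)$. An agent knows whether its own events hold, so $\opC_G^q\phi$ is expressed by $\bigwedge_{i\in G}\mathcal E.Z_i$ for the system
\[
\gfp\ Z_i=\Big[\prob_i\Big(\phi\wedge\bigwedge_{j\in G\setminus\{i\}}Z_j\Big)\ge q\Big]\qquad(i\in G).
\]

\subsection{Tolerance}

For real $\theta$, let $\phi^\theta$ be the result of moving every threshold of $\phi$ by $\theta$ in the direction that weakens $\phi$. Formally, $p^\theta=p$ and $(\neg\phi)^\theta=\neg(\phi^{-\theta})$, and the operation commutes with $\wedge,\opA,\opX,\opU,\opK_i,\prob_i$ and $\prior_i$. For comparisons,
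\[
\big(f(\bar P)-g(\bar P')\rhd c\big)^\theta\quad\text{is}\quad f(\bar P^{\,\theta})-g\big((\bar P')^{-\theta}\big)\rhd c-\theta .
\]
In a system, each $c_l$ becomes $c_l-\theta$ and each formula $\psi$ used in building $\beta_l$ becomes $\psi^\theta$. By induction, $\sem{\phi^\theta}$ increases with $\theta$, and $\phi^0=\phi$.

As in \cite{MP}, we write $M\models\phi$ if $\phi$ holds at $(r,0)$ for every run $r$. An algorithm \emph{model checks with tolerance} if it halts on every input $M,\phi$ and rational $\delta>0$, answers ``yes'' whenever $M\models\phi^{-\delta}$, and answers ``no'' whenever $M\not\models\phi^{\delta}$. This is the analogue of $\delta$-decidability over the reals \cite{GAC12}. Only thresholds are perturbed. The model is unchanged and no runs are discarded.

\subsection{Discussion}\label{sec:discussion}

{\bf Noise:} Take any PO-DTMC whose transition matrix is irreducible and aperiodic. Suppose that each observation is independently replaced by a uniformly random one, with some small positive probability. The result is noisy and mixing. In a noisy model any two histories of equal length are linked by a third, which agent $i$ confuses with the first and agent $j\ne i$ with the second. Common \emph{knowledge} thus reduces to truth at all points with the current time, and common belief is the notion of interest.

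{\bf Coordination:} Suppose that each $i\in G$ acts exactly at the points of an $i$-event $F_i$. Write $F_{-i}=\bigcap_{j\in G\setminus\{i\}}F_j$. We call this protocol \emph{$q$-safe for $U$} if
\[ F_i\subseteq\opB_i^q(U\cap F_{-i})\qquad\text{for all }i\in G. \]
That is, an agent acts only when it believes, with probability at least $q$, that $U$ holds and that the others act too. This is a form of probabilistic coordinated attack \cite{HT93}. Every $q$-safe protocol satisfies $\bigcap_iF_i\subseteq\opC_G^qU$, and the largest one attains equality.

{\bf Forgetting is not enough:} Consider the following model without noise. At each time $s$ one of five outcomes is drawn, uniformly and independently: a pair $(a_s,b_s)\in\{0,1\}^2$, or a publicly observed \emph{stop}, which sets $a_s=b_s=0$. The state also stores $b_{s-1}$, with $b_{-1}=0$. Agent 1 sees $a_s+b_s$, agent 2 sees $b_{s-1}+a_s$, and $p$ says that $b_{s-1}=0$. The chain mixes perfectly in two steps, and an agent's beliefs about any stretch of time depend only on its observations in a slightly longer stretch.

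Suppose that the first stop is at time $t$. For $1\le j\le 2t$, let $h_j$ be the history in which the only $1$ in $a_0b_0\cdots a_{t-1}b_{t-1}$ is in position $j$. These histories are equally likely, and $p$ fails only at $h_{2t}$. Agent 1's views divide them into $\{h_1,h_2\},\{h_3,h_4\},\dots$, and agent 2's into $\{h_1\},\{h_2,h_3\},\dots,\{h_{2t}\}$. So at $h_1$ there is mutual $1$-belief in $p$ to depth $2t-2$, but common $q$-belief fails for every $q>1/2$. A bound on the depth must therefore use more than forgetting.

\section{Relating the Agents}\label{sec:relating}

Until Section~\ref{sec:undec}, $M$ is noisy and mixing. Fix $\ell\ge1$ with $T^\ell>0$, and a rational $\alpha\in(0,1/2]$ that bounds from below the nonzero entries of $\iota$, $T$ and $\Lambda$. Constants hidden in $O(\cdot)$ depend only on $M$ and can be computed from it. Logarithms are natural. Every nonempty word over $\mathcal O_i$ is a possible view of agent $i$.

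\subsection{Local Events}

For $N\ge1$ and a word $w$, let $\cut_N(w)$ be $w$ if $|w|\le2N$, and otherwise the first $N$ letters of $w$ followed by the last $N$. (The first letters are kept because of the operator $\prior_i$.) We call $\cut_N(h)$ the \emph{$N$-profile} of the history $h$. We use three notions of finite dependence.

\begin{itemize}
\item An $i$-event is \emph{$N$-local} if membership depends only on $\cut_N$ of $i$'s view.
\item An event $U$ is \emph{$N$-regular} if there are $\omega$-regular languages $L_\rho\subseteq S^\omega$ such that $(r,t)\in U$ iff $r(t+1)r(t+2)\cdots\in L_\rho$, where $\rho$ is the $N$-profile of the history at $(r,t)$.
\item An event $U$ has \emph{range $N$} if the probability of $U_t$ given a history of length $t+1$ is a function of its $N$-profile, the same function for all $t$.
\end{itemize}

Each notion implies the next, and each persists when $N$ grows. We say \emph{local} or \emph{regular} when $N$ is unspecified. A formula of linear temporal logic defines a $1$-regular event. Intersecting with an $N$-local event preserves range $N$. Since $\cut_N(wa)=\cut_N(\cut_N(w)a)$, a finite automaton can keep track of $\cut_N$.

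The next lemma is a two-ended form of the well-known forgetting property of filters (see \cite{AZ97}). Forgetting has also been used recently to obtain finite approximations for a single observer \cite{FM26} and for hidden stochastic games \cite{CLSZ26}. For a strictly positive matrix $B$, put
\[ \Delta(B)=\max_{x,x',z,z'}\log\frac{B(x,z)B(x',z')}{B(x,z')B(x',z)} . \]
Birkhoff's contraction theorem \cite[Ch.~3]{Sen81} states that $\Delta(BB')\le\Delta(B)\tanh(\Delta(B')/4)$ for strictly positive $B,B'$.

\begin{lemma}\label{lem:forget}
For rational $0<\eta\le1$ one can compute $L=O(\log(2/\eta))$ with the following property. Let $N\ge 1$, and let $y,y'$ be views of agent $i$ with $\cut_{N+L}(y)=\cut_{N+L}(y')$. Then the distributions of the $N$-profile given $y$ and given $y'$ have the same support. Moreover, for every event $U$ of range $N$, the values of $\prob_i(U)$ at $y$ and $y'$ differ by at most $\eta$.
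\end{lemma}

\begin{proof}
Take $L=k\ell$, with $k\geq 1$ chosen below. Unless $y=y'$, both words have length at least $2(N+L)$. Write $y=y_0\cdots y_t$. Let $\Lambda_s$ be the diagonal matrix that gives, for each hidden state, the probability that $i$ observes $y_s$. Its diagonal entries lie in $[\alpha,1]$.

Given $y$, the probability that the first $N$ states are $h$ and the last $N$ are $h'$ is proportional to $a(h)B(x,x')b(h')$. Here $x$ is the last hidden state of $h$, $x'$ is the first hidden state of $h'$, the functions $a,b$ are determined by $\cut_N(y)$, and
\[ B=T\Lambda_NT\Lambda_{N+1}\cdots\Lambda_{t-N}T . \]
Write $B=B_1B'B_2$, where $B_1$ is the product of the first $L$ factors $T\Lambda_s$ and $B_2$ is the product of the last $L$ factors $\Lambda_sT$. Both are determined by $\cut_{N+L}(y)$. A product of $\ell$ consecutive factors has entries in $[\alpha^{2\ell},1]$. With $\Delta_0=4\ell\log(1/\alpha)$, Birkhoff's theorem therefore gives
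\[ \Delta(B_1),\ \Delta(B_2)\ \le\ \zeta:=\Delta_0\tanh(\Delta_0/4)^{k-1}. \]
Fix $z_0\in Q$. For $j=1,2$, the entry $B_j(x,z)$ is within a factor $e^{\zeta}$ of $B_j(x,z_0)B_j(z_0,z)/B_j(z_0,z_0)$. Hence $B(x,x')$ is within a factor $e^{2\zeta}$ of $\kappa B_1(x,z_0)B_2(z_0,x')$, for some $\kappa>0$ independent of $x$ and $x'$.

After normalization, the distribution given $y$ is within a factor $e^{4\zeta}$ of one determined by $\cut_{N+L}(y)$. The distributions given $y$ and $y'$ are thus within a factor $e^{8\zeta}$ of each other. They have the same support, and expectations of $[0,1]$-valued functions differ by at most $1-e^{-8\zeta}\le8\zeta$. Choose $k$ so that $8\zeta\le\eta$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $U$ have range $N$, and let $0<\eta\le1$ be rational. For every $c$ there is an $(N+O(\log(2/\eta)))$-local $i$-event $V$ with
\[ \{\prob_i(U)\ge c+\eta\}\subseteq V\subseteq\{\prob_i(U)>c\}. \]
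If $U$ is regular and $c$ is rational, then $V$ can be computed.
\end{lemma}

\begin{proof}
Take $L$ from Lemma~\ref{lem:forget} for $\eta/3$. Put a view $y$ in $V$ iff $\prob_i(U)\ge c+\eta/2$ at the view $\cut_{N+L}(y)$. For regular $U$ these finitely many values can be computed, because the probability of an $\omega$-regular language in a finite rational Markov chain is a computable rational number \cite{CY95}.
\end{proof}

\subsection{Rare Events}

We now show that rare events of two different agents have little overlap, uniformly in time. When observations are independent over time, this is the hypercontraction phenomenon of Ahlswede and G\'acs \cite{AG76}. To deal with dependence we pass to relative entropy, as in \cite{CC09}, and prove a factorization inequality in the spirit of those known for spin systems \cite{CP21}.

Let $\mu$ be a strictly positive distribution on a finite set, and $\nu$ any distribution on it. For random variables $V,V'$, write $\KL(V\mid V')$ for the relative entropy of $\nu(V\mid V')$ with respect to $\mu(V\mid V')$, averaged over $V'$ under $\nu$. Write $\KL(V)$ if $V'$ is constant, and let $\omega$ be the identity random variable. These quantities are nonnegative and satisfy the chain rule
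\[ \KL(V_1,V_2\mid V')=\KL(V_1\mid V')+\KL(V_2\mid V_1,V'). \]
If $V$ and $V''$ are conditionally independent given $V'$ under $\mu$, then convexity of relative entropy gives
\begin{equation}\label{eq:convex}
\KL(V\mid V',V'')\ge\KL(V\mid V').
\end{equation}

\begin{lemma}\label{lem:finite}
Suppose that every point has $\mu$-mass at least $\kappa$, and that every value of $V$ occurs together with every value of $V'$. Then $\KL(\omega\mid V)+\KL(\omega\mid V')\ge\kappa\,\KL(\omega)/32$.
\end{lemma}

\begin{proof}
Let $g=\sqrt{\nu/\mu}$ and $d=\max g-\min g$, and take expectations under $\mu$. Since $\Ex g^2=1$, we have $|g-1|\le d$. So
\[ \KL(\omega)\le\Ex(g^2-1)^2\le d^2\,\Ex(g+1)^2\le4d^2 . \]
For any $u\ge0$ with $\Ex u^2=1$, Jensen's inequality gives $\Ex[u^2\log u^2]\ge-2\log\Ex u\ge\operatorname{Var}u$. Applying this to a multiple of $g$ on each level set of $V$ yields $\KL(\omega\mid V)\ge\Ex\operatorname{Var}(g\mid V)$, and likewise for $V'$.

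Some point agrees on $V$ with a maximizer of $g$, and on $V'$ with a minimizer. Hence a level set of $V$ or of $V'$ contains two points where $g$ differs by at least $d/2$. These contribute at least $\kappa d^2/8$ to the corresponding expected variance.
\end{proof}

\begin{propn}\label{prop:hyper}
One can compute a rational $\gamma\in(0,1/2)$ such that, for all agents $i\ne j$, all $i$-events $B$, all $j$-events $A$ and all times $t$,
\[ \mu(A_t\cap B_t)^{2-\gamma}\le\mu(A_t)\,\mu(B_t). \]
\end{propn}

\begin{proof}
Work on the set of histories $\omega=\omega_0\cdots\omega_t$. Let $X_s$ be the hidden state at time $s$, and $Y^i$ the view of agent $i$. Put
\[ L=\lceil4\ell^2\alpha^{-3\ell}\rceil,\qquad\gamma=\alpha^{2L}/64 . \]
We show that, for every distribution $\nu$ on histories,
\begin{equation}\label{eq:factor}
\KL(\omega\mid Y^i)+\KL(\omega\mid Y^j)\ge\gamma\,\KL(\omega).
\end{equation}
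By the chain rule, this says that $\KL(Y^i)+\KL(Y^j)\le(2-\gamma)\KL(\omega)$. If $\mu(A_t\cap B_t)>0$, take $\nu=\mu(\cdot\mid A_t\cap B_t)$. Then $\KL(\omega)=-\log\mu(A_t\cap B_t)$, while $\KL(Y^j)\ge-\log\mu(A_t)$ and $\KL(Y^i)\ge-\log\mu(B_t)$. So (\ref{eq:factor}) implies the proposition.

Let $d_s=\KL(\omega_s\mid\omega_{<s})$, so that $\KL(\omega)=\sum_sd_s$.

\emph{Step 1: blocks.} Fix an offset $o\in\{0,\dots,L-1\}$. Divide $\{0,\dots,t\}$ into blocks by cutting after each $b<t$ with $b\equiv o\pmod L$. For a block $I=[a,b]$, let $\xi_I=X_b$ if $b<t$, and let $\xi_I$ be constant if $b=t$. Then
\[
\KL(\omega\mid Y^i)=\sum_I\KL(\omega_I\mid\omega_{<a},Y^i)
\ge\sum_I\KL(\omega_I\mid\omega_{<a},\xi_I,Y^i)
\ge\sum_I\KL(\omega_I\mid\omega_{<a},\xi_I,Y^i_I).
\]
The first inequality is the chain rule, as $\xi_I$ is a function of $\omega_I$. The second is (\ref{eq:convex}), since under $\mu$ the observations after time $b$ are independent of $\omega_{\le b}$ given $X_b$. The same bound holds for $j$.

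Condition on values of $\omega_{<a}$ and $\xi_I$. Each possible value of $\omega_I$ then has $\mu$-probability at least $\alpha^{2L}$. Because $\Lambda>0$, every pair of values of $Y^i_I$ and $Y^j_I$ is possible. Lemma~\ref{lem:finite} and the chain rule give
\begin{equation}\label{eq:blocks}
\KL(\omega\mid Y^i)+\KL(\omega\mid Y^j)\ \ge\ 2\gamma\sum_I\KL(\omega_I\mid\omega_{<a},\xi_I)
\ =\ 2\gamma\Big(\KL(\omega)-\sum_I\KL(\xi_I\mid\omega_{<a})\Big).
\end{equation}

\emph{Step 2: block ends.} Let $\rho_k=(1-\alpha^\ell)^{\lfloor k/\ell\rfloor}$, so that $\sum_{k\ge0}\rho_k=\ell\alpha^{-\ell}$. All entries of $T^\ell$ are at least $\alpha^\ell$. Hence $\|uT^k\|_1\le\rho_k\|u\|_1$ for every row vector $u$ whose entries sum to zero.

Let $e_s=\nu(X_s\mid\omega_{<s})-\mu(X_s\mid\omega_{<s})$, a random vector of this kind. Pinsker's inequality gives $\Ex_\nu\|e_s\|_1^2\le2d_s$. For a block $I=[a,b]$, telescoping gives
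\[
\nu(X_b\mid\omega_{<a})-\mu(X_b\mid\omega_{<a})=\sum_{s\in I}\Ex_\nu[e_s\mid\omega_{<a}]\,T^{b-s}.
\]
The vector $\mu(X_b\mid\omega_{<a})$ is a row of some $T^k$ or has the form $\iota T^k$, so its nonzero entries are at least $\alpha^\ell$. We bound relative entropy by the $\chi^2$-divergence and apply Cauchy--Schwarz:
\[
\KL(X_b\mid\omega_{<a})\le\alpha^{-\ell}\,\Ex_\nu\big\|\nu(X_b\mid\omega_{<a})-\mu(X_b\mid\omega_{<a})\big\|_1^2
\le2\ell\alpha^{-2\ell}\sum_{s\in I}\rho_{b-s}\,d_s .
\]

\emph{Step 3: averaging.} The last block contributes nothing to $\sum_I\KL(\xi_I\mid\omega_{<a})$. For fixed $s$, the offsets that put $s$ in another block give distinct values of $b-s$. So the average of this sum over the $L$ offsets is at most
\[ 2\ell^2\alpha^{-3\ell}L^{-1}\sum_sd_s\le\KL(\omega)/2 . \]
Averaging (\ref{eq:blocks}) over the offsets now gives (\ref{eq:factor}).
\end{proof}

\subsection{Contagion}

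A \emph{family} is a tuple $D=(D_1,\dots,D_n)$ in which $D_i$ is an $i$-event. Inclusion, union and locality of families are understood componentwise. Put
\[
\|D\|_t=\sum_i\mu((D_i)_t),\qquad
\Gamma_\eta(D)_i=\Big\{\prob_i\Big(\bigcup_{j\ne i}D_j\Big)>\eta\Big\}.
\]
If $D_j$ is where agent $j$ has a doubt, then $\Gamma_\eta(D)_i$ is where agent $i$ cannot neglect the doubts of the others. Iterating such an operator is the infection argument of game theory \cite{MRS95,KM97}. The next lemma says that a rare local infection dies out completely.

\begin{lemma}\label{lem:contagion}
For rational $0<\eta\le1$ one can compute a rational $\epsilon(\eta)\ge(\eta/2)^{O(1)}$, and for each $N\geq 1$ a positive integer $R=O(\log(2N/\eta))$, with the following property. For every $N$-local family $A$ there are local families
\[ D^0\supseteq D^1\supseteq\dots\supseteq D^R=\emptyset,\qquad A\subseteq D^0, \]
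such that $\Gamma_\eta(D^r)\subseteq D^{r+1}$ for all $r<R$, at every time $t$ with $\|A\|_t\le\epsilon(\eta)$.
\end{lemma}

\begin{proof}
Let $V$ be a $j$-event, $i\ne j$, and $B=\{\prob_i(V)>\zeta\}$ with $0<\zeta\le1$. Then $\mu(V_t\cap B_t)\ge\zeta\mu(B_t)$. Proposition~\ref{prop:hyper} gives $\mu(B_t)\le\zeta^{-4}\mu(V_t)^b$, where $b=1/(1-\gamma)\in(1,2)$. If a union of at most $n$ events has probability above $\zeta$, then one of them has probability above $\zeta/n$. So for every family $D$,
\begin{equation}\label{eq:shrink}
\|\Gamma_\zeta(D)\|_t\le n^5\zeta^{-4}\,\|D\|_t^{\,b}.
\end{equation}

Put $A^0=A$. By Lemma~\ref{lem:sandwich}, choose local families with
\[ \Gamma_{\eta2^{-r-1}}(A^r)\subseteq A^{r+1}\subseteq\Gamma_{\eta2^{-r-2}}(A^r). \]
Then $A^r$ is $N_r$-local, for a computable $N_r=N+O(r^2+r\log(2/\eta))$ that does not depend on $A$.

Let $u_r=-\log\|A^r\|_t$, possibly $+\infty$. By (\ref{eq:shrink}), $u_{r+1}\ge bu_r-c_0-c_1r$, where $c_0=\log(2^8n^5\eta^{-4})$ and $c_1=4\log2$. Hence
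\[
u_r\ge b^r\Big(u_0-\frac{c_0}{b-1}-\frac{c_1}{(b-1)^2}\Big).
\]
Choose $\epsilon(\eta)$ so that $\|A\|_t\le\epsilon(\eta)$ makes the bracket at least $1$. A fixed power of $\eta/2$ will do. At such times $u_r\ge b^r$.

Given the hidden states, observations at different times are independent, and each has probability at least $\alpha$. So a nonempty section of an $N_r$-local event has measure at least $\alpha^{2N_r}$. Choose $R\geq 1$ with $b^R>2N_R\log(1/\alpha)$, which is possible with $R=O(\log(2N/\eta))$. Then $A^R$ is empty at every time $t$ with $\|A\|_t\le\epsilon(\eta)$.

Put $D^r=\bigcup_{r\le s<R}A^s$. At such a time, a point outside $D_i^{r+1}$ lies outside $A_i^{s+1}$ for all $r\le s<R$. At that point
\[ \prob_i\Big(\bigcup_{j\ne i}D_j^r\Big)\le\sum_{s\ge r}\eta2^{-s-1}\le\eta . \qedhere \]
\end{proof}

It is essential below that $\epsilon(\eta)$ does not depend on $N$, and that $R$ does not depend on $t$.

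\section{Decidability Results}\label{sec:results}

\subsection{Background}

Without probability, perfect recall model checking is decidable for linear time and individual knowledge, and undecidable once common knowledge is added \cite{MS99}. Bozianu, Dima and Enea \cite{BDE13} obtain a decidable epistemic $\mu$-calculus by forbidding recursion that involves agents with incomparable observations. With probability, undecidability follows from that of probabilistic automata, both for $\KP$ \cite{MP} and for a recent temporal logic with conditioning \cite{CF26}. We know of no earlier decidability result for common belief together with ``until'' under perfect recall.

Two lines of work in game theory pass from individual belief to common belief. Kajii and Morris \cite{KM97} show that, with a common prior, a very probable event is very probably common $q$-belief, provided that $q<1/n$. Cripps, Ely, Mailath and Samuelson \cite{CEMS08} show that agents who learn a fixed parameter from independent, identically distributed finite signals come to have common belief in it with high probability. For signals with time dependence they give a counterexample and sufficient conditions \cite{CEMS13}. These results concern events that are nearly certain, and they allow an exceptional set of histories. Model checking needs something different. The facts of interest keep changing and need not be probable, and a formula $\mathsf{AG}\,\phi$ is refuted by one history, however unlikely.

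\subsection{Common Belief}

\begin{theorem}\label{thm:collapse}
From a noisy mixing PO-DTMC one can compute a constant $a$ with the following property. Let $U$ be an event of range $N$, let $G$ be a nonempty group, and let $0<q<q+\delta\le1$ with $\delta$ rational. Then there are
\[ k\le(2/\delta)^a+a\log N \]
and a $q$-safe protocol $(F_i)_{i\in G}$ for $U$, consisting of local events, such that
\[ \opE_G^{q+\delta,k}U\ \subseteq\ \bigcap_{i\in G}F_i\ \subseteq\ \opC_G^qU . \]
\end{theorem}

\begin{proof}
Put $\eta=\delta/2$. For $i\in G$, let $W_i^0$ be the set of all points and $W_i^{m+1}=W_i^m\cap V_i^m$. Here $V_i^m$ is a local $i$-event, given by Lemma~\ref{lem:sandwich}, with
\[ \opB_i^{q+\delta}(U\cap W^m_{-i})\subseteq V_i^m\subseteq\opB_i^{q+\eta}(U\cap W^m_{-i}). \]
By induction, $\opE_G^{q+\delta,m}U\subseteq W_i^m$ for all $m$ and all $i\in G$.

Let $A_i^m=W_i^m\setminus W_i^{m+1}$ for $i\in G$, and $A_i^m=\emptyset$ otherwise. Put $\epsilon=\epsilon(\eta)$ and $K=\lceil2n/\epsilon\rceil$. Since $\sum_{m<K}\|A^m\|_t\le n$, for each $t$ there is an $m(t)<K$ with $\|A^{m(t)}\|_t\le\epsilon$. Each $\|A^m\|_t$ converges as $t\to\infty$, because $A^m$ is local and the powers of $T$ converge. One of the $K$ limits is at most $\epsilon/2$, so we can take $m(t)$ to be eventually constant.

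The families $A^m$ with $m<K$ are all $N'$-local, for some $N'=N+O(K\log(2/\delta))$. Apply Lemma~\ref{lem:contagion} to each of them, with the same $R$. At time $t$, let $m=m(t)$, let $D^0,\dots,D^R$ be the families obtained from $A^m$, and define
\[ F_i=\bigcup_{r=0}^R\big(W_i^{m+r}\setminus D_i^r\big). \]
Because $m(t)$ is eventually constant, $F_i$ is local.

We check that the protocol is $q$-safe. The term $r=0$ is contained in the term $r=1$, since $D^0$ contains both $A^m$ and $D^1$. For $r\ge1$, a point of $W_i^{m+r}\setminus D_i^r$ lies in $V_i^{m+r-1}$ and outside $\Gamma_\eta(D^{r-1})_i$. At that point
\[
\prob_i(U\cap F_{-i})\ \ge\ \prob_i\big(U\cap W_{-i}^{m+r-1}\big)-\prob_i\Big(\bigcup_{j\ne i}D_j^{r-1}\Big)\ \ge\ (q+\eta)-\eta=q .
\]
So the protocol is $q$-safe, and $\bigcap_iF_i\subseteq\opC_G^qU$.

As $D^R=\emptyset$, we have $F_i\supseteq W_i^{m+R}\supseteq\opE_G^{q+\delta,K+R}U$. Take $k=K+R$. The bound follows from $K\le(2/\delta)^{O(1)}$ and $R=O(\log N+\log(2/\delta))$.
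\end{proof}

For a formula of linear temporal logic we have $N=1$, so the depth depends only on $M$ and $\delta$. An arbitrary event, restricted to a single time $t$, has range $t+1$. So for \emph{every} event, depth $(2/\delta)^a+a\log(t+1)$ suffices at time $t$. Both statements fail in the example of Section~\ref{sec:discussion}.

The theorem also says that unbounded memory is almost useless for coordination in these models. A single finite-memory $q$-safe protocol has all agents act at every point where any $(q+\delta)$-safe protocol with perfect recall has them all act.

\subsection{The Full Logic}

General systems of equations raise two further difficulties: least and greatest fixed points alternate, and an agent's variables may depend on one another. We use two standard facts about such systems (see \cite{Mad97}), and include their short proofs.

\begin{lemma}\label{lem:systems}
Consider systems $\sigma_lZ_l=\Phi_l$ and $\sigma_lZ_l=\Phi'_l$, for $l=1,\dots,m$, of monotone functions on finite lattices.
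\begin{enumerate}
\item Let $\preceq_l$ be a relation on the $l$th lattice with $\bot\preceq_l\bot$ and $\top\preceq_l\top$, and extend these relations componentwise to tuples. If $v\preceq w$ implies $\Phi_l(v)\preceq_l\Phi'_l(w)$ for all $l$, then the two solutions are related by $\preceq$. In particular, the solution is monotone in the right-hand sides.
\item If $v$ is the solution of the first system, then replacing $\Phi_k$ by the constant $v_k$ leaves the solution unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are by induction on $m$. Let $s$ and $s'$ be the maps in the definition of the solution, for the first system and for the second or modified system.

(1) If $z\preceq_1z'$, then $s(z)\preceq s'(z')$ by induction, and so $\Phi_1(s(z))\preceq_1\Phi'_1(s'(z'))$. The two fixed points are reached by finitely many iterations, both from $\bot$ or both from $\top$. They are therefore related, and so are the solutions.

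(2) The case $k=1$ is immediate. Let $k>1$, and assume by symmetry that $\sigma_1=\lfp$. By induction $s'(v_1)=s(v_1)$, so the new least fixed point $z'$ satisfies $z'\le v_1$. Again by induction, $s(z')$ is unchanged if $\Phi_k$ is replaced by the constant $s(z')_k$, which is at most $v_k$. Hence $s(z')\le s'(z')$ by (1), and $\Phi_1(s(z'))\le\Phi_1(s'(z'))=z'$. Thus $v_1\le z'$.
\end{proof}

\begin{propn}\label{prop:fix}
Let $\mathcal E$ be a system (\ref{eq:system}) whose $\beta_l$ are built from variables and regular events. Let $v^\theta$ be its solution with thresholds $c_l-\theta$. Given rationals $\theta<\theta'$, one can compute a tuple $w$, with $w_l$ a local $i_l$-event, such that $v^\theta\subseteq w\subseteq v^{\theta'}$.
\end{propn}

\begin{proof}
We first approximate the solution up to a rare local error, and then remove the error. Write $\Phi_l^\tau$ and $s^\tau$ for the maps $\Phi_l$ and $s$ with thresholds $c_l-\tau$. Put $\eta=\min(1,(\theta'-\theta)/2)$. For a family $D$, write $v\subseteq_Dw$ if $v_l\subseteq w_l\cup D_{i_l}$ for all $l$.

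\emph{A basic estimate.} Let $y$ be a view of agent $i=i_l$ outside $\Gamma_\eta(D)_i$. Suppose that $v_k\subseteq w_k\cup D_{i_k}$ for each variable not owned by $i$, and that $y\in v_k$ implies $y\in w_k$ for each variable owned by $i$. At points with view $y$ that lie outside $\bigcup_{j\ne i}D_j$, the event $\beta_l(v)$ implies $\beta_l(w)$. The other points with view $y$ have conditional probability at most $\eta$. Hence
\begin{equation}\label{eq:basic}
y\in\Phi_l^\theta(v)\quad\Longrightarrow\quad y\in\Phi_l^{\theta+\eta}(w).
\end{equation}
In particular, at any time where $\Gamma_\eta(D)\subseteq D$,
\begin{equation}\label{eq:closed}
v\subseteq_Dw\quad\Longrightarrow\quad\Phi^\theta(v)\subseteq_D\Phi^{\theta+\eta}(w).
\end{equation}

\emph{A correction operator.} Given a tuple $v$ and an agent $i$, fix each variable not owned by $i$ at its value in $v$, and solve the equations for $i$'s variables with thresholds $c_l-\tau$. Do this separately for each $i$, and call the resulting tuple $\Psi^\tau(v)$.

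The equations for $i$ split over the views $y$ of $i$. For each $y$ they form a system over $\{0,1\}$. Its right-hand sides are determined by the values at $y$ of finitely many terms $\prob_i(\beta)$, where $\beta$ is obtained from some $\beta_l$ by substituting truth values for $i$'s variables and $v$ for the others. We claim the following.
\begin{enumerate}
\item[(a)] $\Psi^\tau(v)$ is monotone in $v$ and $\tau$, and $\Psi^\tau(v^\tau)=v^\tau$.
\item[(b)] If $v\subseteq_Dw$, then $\Psi^\theta(v)\subseteq_{\Gamma_\eta(D)}\Psi^{\theta+\eta}(w)$. This holds at each time separately.
\item[(c)] From a local tuple $w$ one can compute a local $w'$ with $\Psi^{\theta+\eta}(w)\subseteq w'\subseteq\Psi^{\theta'}(w)$.
\end{enumerate}
Claim (a) is Lemma~\ref{lem:systems}. For (b), take a view outside $\Gamma_\eta(D)_i$. By (\ref{eq:basic}) the right-hand sides of the two Boolean systems at this view are ordered, and so are their solutions. For (c), let $\tau$ be the midpoint of $\theta+\eta$ and $\theta'$. The events $\beta$ are regular. By Lemma~\ref{lem:forget} we can compute $N$ such that each $\prob_i(\beta)$ changes by at most $\theta'-\tau$ when a view $y$ is replaced by $\cut_N(y)$. Put $y$ in $w'_l$ iff $\cut_N(y)\in\Psi^\tau(w)_l$. The right-hand sides of the three Boolean systems concerned are again ordered, which gives (c).

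\emph{The algorithm.} We use induction on $m$, the case $m=0$ being empty. We may assume that $\sigma_1=\lfp$. Indeed, complementing all variables gives a system of the same form, with $\lfp$ and $\gfp$ exchanged, $\ge$ and $>$ exchanged, thresholds $1-c_l$, and the sign of the perturbation reversed.

Put $K=\lceil1/\epsilon(\eta)\rceil$ and $z^0=\emptyset$. Given a local $i_1$-event $z^k$, use the induction hypothesis and Lemma~\ref{lem:sandwich} to compute a local tuple $w^k$ and a local $i_1$-event $u^k$ with
\[
s^{\theta+\eta}(z^k)\subseteq w^k\subseteq s^{\theta'}(z^k),\qquad
\Phi_1^{\theta+\eta}(w^k)\subseteq u^k\subseteq\Phi_1^{\theta'}(w^k).
\]
Set $z^{k+1}=z^k\cup u^k$. Choose $N$ so that $z^0,\dots,z^K$ are $N$-local, and take $R$ from Lemma~\ref{lem:contagion}. Let $W^0=\bigcup_{k<K}w^k$. Using (c), compute local tuples with
\[ \Psi^{\theta+\eta}(W^r)\subseteq W^{r+1}\subseteq\Psi^{\theta'}(W^r)\qquad(r<R). \]
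The output is $W^R$.

\emph{The upper inclusion.} Induction on $k$ gives $z^k\subseteq v_1^{\theta'}$ and $w^k\subseteq v^{\theta'}$. So $W^0\subseteq v^{\theta'}$, and by (a), $W^r\subseteq v^{\theta'}$ for all $r$.

\emph{The lower inclusion.} Fix a time $t$. All inclusions that follow are at this time. For some $k<K$, the section of $z^{k+1}\setminus z^k$ has measure at most $\epsilon(\eta)$. Regard this event as a family whose other components are empty, and take $D^0,\dots,D^R$ from Lemma~\ref{lem:contagion}. Note that $\Gamma_\eta(D^0)\subseteq D^0$.

Put $z=z^k\cup D^0_{i_1}$. By (\ref{eq:closed}) and Lemma~\ref{lem:systems}(1), applied to equations $2,\dots,m$,
\[ s^\theta(z)\subseteq_{D^0}s^{\theta+\eta}(z^k)\subseteq w^k . \]
Another application of (\ref{eq:closed}) gives
\[ \Phi_1^\theta(s^\theta(z))\subseteq\Phi_1^{\theta+\eta}(w^k)\cup D^0_{i_1}\subseteq z^{k+1}\cup D^0_{i_1}=z . \]
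So the least fixed point $v_1^\theta$ is contained in $z$. It follows that $v^\theta\subseteq s^\theta(z)\subseteq_{D^0}W^0$.

Suppose that $v^\theta\subseteq_{D^r}W^r$ with $r<R$. By (a), (b) and $\Gamma_\eta(D^r)\subseteq D^{r+1}$,
\[ v^\theta=\Psi^\theta(v^\theta)\subseteq_{D^{r+1}}\Psi^{\theta+\eta}(W^r)\subseteq W^{r+1}. \]
As $D^R=\emptyset$, we conclude that $v^\theta\subseteq W^R$.
\end{proof}

The correction phase resembles the iterative decoding of expander codes \cite{SS96}, where expansion also makes a small set of errors shrink to nothing. Here locality makes the number of rounds independent of the length of the history.

\begin{theorem}\label{thm:main}
Given a noisy mixing PO-DTMC $M$, a formula $\phi$ of $\KPF$ and rationals $\theta<\theta'$, one can compute a regular event $U$ with
\[ \sem{\phi^\theta}\subseteq U\subseteq\sem{\phi^{\theta'}}. \]
Consequently, $\KPF$ with perfect recall can be model checked with tolerance on noisy mixing PO-DTMCs.
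\end{theorem}

\begin{proof}
Call such a $U$ a $(\theta,\theta')$-approximation of $\phi$. We argue by induction on $\phi$, for all $\theta<\theta'$ at once. We use the effective equivalence of $\omega$-regularity and monadic second order definability, and the decidability of inclusion between $\omega$-regular languages \cite{Tho90}.

Propositions define regular events. For $\neg\psi$, complement a $(-\theta',-\theta)$-approximation of $\psi$.

The operators $\wedge,\opX,\opU,\opA$ and $\opK_i$ are monotone, so it suffices to show that they preserve regularity effectively. This is clear for $\wedge$. For $\opX$ and $\opU$, a finite automaton computes all later profiles from the present one and the later states. So, for each present profile, the condition on the future is monadic second order definable. If $U$ is $N$-regular, then $\opA U$ holds at profile $\rho$ iff $L_\rho$ contains every continuation from the last state of $\rho$, which is decidable. Finally, $\opK_iU=\{\prob_i(\opA U)=1\}$, since every history has positive probability. This condition depends only on the support of $i$'s distribution on $N$-profiles, so it is a computable local event by Lemma~\ref{lem:forget}.

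Let $\phi$ be $f(\bar P)-g(\bar P')\rhd c$. Replace the formulas in $\bar P$ by $(\theta,\theta')$-approximations, and those in $\bar P'$ by $(-\theta',-\theta)$-approximations. The left-hand side becomes a function $h$ on points. As $f$ and $g$ are monotone on the unit cube,
\[ \sem{\phi^\theta}\subseteq\{h\ge c-\theta\},\qquad\{h>c-\theta'\}\subseteq\sem{\phi^{\theta'}}. \]
The $\prior$ terms in $h$ depend only on the first state. Lemma~\ref{lem:forget} applies to the $\prob$ terms, and $f-g$ has a computable Lipschitz constant on the unit cube. So we can compute $N$ and a rational-valued function $\hat h$ of the $N$-profile with $|h-\hat h|<(\theta'-\theta)/2$ everywhere. Take $U=\{\hat h\ge c-(\theta+\theta')/2\}$.

For $\mathcal E.Z_l$, replace the formulas used in $\mathcal E$ by $(\theta,\theta')$-approximations and apply Proposition~\ref{prop:fix}. By monotonicity of solutions, $w_l$ is a $(\theta,\theta')$-approximation.

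To model check with tolerance $\delta$, compute a $(-\delta,\delta)$-approximation $U$, and answer ``yes'' iff $(r,0)\in U$ for all runs $r$. This is an inclusion of $\omega$-regular languages.
\end{proof}

We can now state a counterpart of the theorem of \cite{BRS06} for subjective probability and common belief. Replace the thresholds of $\phi$ by parameters $c_1,\dots,c_k$, and call the result $\phi_{\bar c}$. Two occurrences may share a parameter if $\phi\mapsto\phi^\theta$ moves them in the same direction, as it does for the occurrences of $q$ in one operator $\opC_G^q$.

\begin{cor}\label{cor:null}
For each noisy mixing $M$ and each $\phi_{\bar c}$ there is a closed set $H\subseteq\mathbb R^k$ of measure zero with the following property. A single algorithm, given $M$, $\phi$ and a rational $\bar c\notin H$, decides whether $M\models\phi_{\bar c}$. On $H$ it may fail to halt, but it never answers wrongly. For each rational $\epsilon>0$, one can compute a finite union of rational boxes, of measure at most $\epsilon$, that contains $H\cap[0,1]^k$.
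\end{cor}

\begin{proof}
There is an $e\in\{-1,1\}^k$ with $(\phi_{\bar c})^\theta=\phi_{\bar c+\theta e}$. The set $J=\{\bar c:M\models\phi_{\bar c}\}$ is closed under moving any coordinate in the direction given by $e$. Let $H$ be its boundary. If $\bar c$ is in the closure of $J$, then $\bar c+\theta e$ is in the interior for all $\theta>0$. So each line parallel to $e$ meets $H$ at most once, and $H$ has measure zero.

For $\delta=1,\frac12,\frac14,\dots$, compute a $(-\delta,0)$-approximation and a $(0,\delta)$-approximation of $\phi_{\bar c}$. Answer ``true'' if the first contains all points $(r,0)$, and ``false'' if the second does not. These answers are correct. If $\bar c\notin H$, one of them is given once $\delta$ is small enough.

Each answer at a rational $\bar c$ certifies that an open orthant with corner $\bar c$ avoids $H$, and these orthants cover the complement of $H$. Enumerate them until they cover all but $\epsilon$ of the unit cube.
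\end{proof}

\subsection{Undecidable Cases}\label{sec:undec}

We finish by showing that each hypothesis of Theorem~\ref{thm:main} is needed. As in \cite{MP}, we reduce from probabilistic automata. Such an automaton has a rational initial distribution $v$, rational stochastic matrices $A_a$ for $a\in\Sigma$, and a $0/1$ column vector $f$. It is undecidable, given a rational $\lambda$, whether $vA_wf>\lambda$ for some word $w$ \cite{Paz71}. Moreover, no algorithm separates the automata that accept some word with probability above $4/5$ from those that accept every word with probability at most $1/5$ \cite{CL89,MHC03}.

\begin{theorem}\label{thm:sharp}
The following problems are undecidable, each for one agent and a fixed formula without fixed points:
\begin{enumerate}
\item exact model checking on noisy mixing PO-DTMCs;
\item model checking with tolerance on noisy PO-DTMCs that need not be mixing;
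\item model checking with tolerance on irreducible aperiodic PO-DTMCs that need not be noisy.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h(w)=vA_w(f-\lambda\one)$. We may assume that $h\le0$ on the empty word. We first make all data positive, by the method of Turakainen \cite{Tur69}. Add a first and a last coordinate, and form
\[
B_a=\begin{pmatrix}0&0&0\\ *&A_a&0\\ *&*&0\end{pmatrix},\qquad
\tilde u=(*,\,v,\,0),\qquad
\tilde g=\begin{pmatrix}0\\ f-\lambda\one\\ *\end{pmatrix},
\]
choosing the starred entries so that both vectors, and all rows and columns of $B_a$, sum to zero. Let $u_0$ be the uniform distribution. For a small rational $\epsilon>0$, put
\[ C_a=\one u_0+\epsilon B_a,\qquad u=u_0+\epsilon\tilde u,\qquad g=\tfrac12\one+\epsilon\tilde g . \]
Then $C_a$ and $u$ are positive and stochastic, $0<g<1$, and $uC_wg=\frac12+\epsilon^{|w|+2}h(w)$.

Any positive matrices $M_a$ with stochastic sum $\bar M$ define a noisy mixing model. Its hidden states are the transitions $(x,x')$ of the chain $(u,\bar M)$, and $(x,x')$ emits $a$ with probability $M_a(x,x')/\bar M(x,x')$. The probability of observing $w$ and ending in $x'$ is $(uM_w)(x')$.

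(1) Take $M_a=C_a/|\Sigma|$. Add to the hidden state a fresh bit that makes $p$ true with probability $g(x')$. At the view $w$ we have $\prob_1(p)=uC_wg$. So $\mathsf{AG}\,\neg(\prob_1(p)>\frac12)$ holds iff $h\le0$ on all words.

(2) Add letters $\#,e,e'$. Take the disjoint union of four models, numbered $k=0,1,2,3$, each with prior $1/4$ and marked by a proposition $p_k$. Model $k$ has
\[
M_a=\frac{C_a}{2|\Sigma|},\qquad M_\#=\frac{g_ku}{2},\qquad
M_e=\frac{\kappa_k(\one-g_k)u}{2},\qquad M_{e'}=\frac{(1-\kappa_k)(\one-g_k)u}{2}.
\]
Here $g_0=\frac12\one$, $g_1=g_2=g_3=g$, and $(\kappa_0,\dots,\kappa_3)=(\frac12,\frac12,\frac1{100},\frac{99}{100})$. Let $L_k$ be the likelihood of a view in model $k$, and let $x=\min_{1\le k\le3}\prob_1(p_k)$.

If the view contains $e$ or $e'$, then $L_2L_3<L_1^2/25$, so $x<1/5$. Otherwise $L_1=L_2=L_3$, and $L_1/L_0$ is the product of the numbers $2uC_wg$ over the completed segments $w\#$ of the view. Thus $x\le1/4$ always, if $h\le0$ on all words. If instead $h(w)>0$, then $x$ tends to $1/3$ along the views $(w\#)^j$. Checking $\mathsf{AG}\,\neg\bigwedge_{k=1}^3(\prob_1(p_k)\ge0.29)$ with tolerance $0.03$ would separate these cases.

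(3) Use the construction of \cite{MP}: at each step a uniformly random letter is shown to the agent and applied to the hidden state of the automaton, and $p$ marks acceptance. Add a reset letter with matrix $\one v$, begin with a reset, and keep only reachable states. The chain is then irreducible and aperiodic. The values taken by $\prob_1(p)$ are exactly the acceptance probabilities of words. Checking $\mathsf{AG}\,\neg(\prob_1(p)\ge\frac12)$ with tolerance $1/4$ would solve the separation problem above.
\end{proof}

\section{Conclusion}\label{sec:concl}

For noisy mixing chains, the undecidability found in \cite{MP} is confined to a null set of thresholds. This remains so when the language is extended with common belief and with other fixed points of the belief operators. The reason is that a rare doubt cannot be passed between agents for long.

Our constants are very large, and we make no claim that the algorithm is practical. Its complexity is open. So is decidability when recursion may pass through temporal operators as well as beliefs. The present proof does not apply there, because a rare event can be reachable from everywhere. It would also be useful to allow observations that some of the agents share exactly, for which Proposition~\ref{prop:hyper} would have to be replaced by a conditional version.

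\end{document}
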